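# Large-width almost sure asymptotics for deep Gaussian neural networks with unequal widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** One array of independent Gaussian weights and biases defines a fully-connected deep network for every choice of the hidden widths. In distribution, these networks approach the same Gaussian process however the widths diverge. We ask whether a single realization of the array is equally insensitive to the relative growth of its layers, and we show that it is not. Let $\bar n$ be the largest width. For every depth and every Lipschitz activation we prove that: i) along any regular family of widths, the networks divided by $\sqrt{2\log\log\bar n}$ have a deterministic cluster set in $C(\mathbb R^I)$, with one quadratic constraint per hidden layer, as in Derrida's generalized random energy model; ii) the condition that all widths be much larger than $\log\log\bar n$ is sharp, and a last hidden layer of width $c\log\log\bar n$ gives a different, explicit cluster set; iii) when the widths vary freely, the iterated-logarithm constant is bounded in the depth $D$ in the ordered phase, of order $\log D$ at the edge of chaos for smooth activations, and of order $\sqrt D$ in the chaotic phase.

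## 1 Introduction

Neal (1996) observed that a random network with one wide hidden layer is close to a Gaussian process. A deep network has several widths to send to infinity, and one has to say how this is done. Consider $D$ hidden layers of widths $\mathbf n=(n_1,\dots,n_D)$, an input $x\in\mathbb R^I$, and

$$
\begin{aligned}
f_i^{(1)}(x,\mathbf n)&=\sum_{j=1}^I\omega^{(1)}_{i,j}x_j+b_i^{(1)},\\
f_i^{(l+1)}(x,\mathbf n)&=\frac1{\sqrt{n_l}}\sum_{j=1}^{n_l}\omega^{(l+1)}_{i,j}\phi\big(f_j^{(l)}(x,\mathbf n)\big)+b_i^{(l+1)},\qquad l=1,\dots,D.
\end{aligned}\tag{1}
$$

Lee et al. (2018) let the widths diverge one after another. Matthews et al. (2018) let them diverge together and found the same finite-dimensional limit. Bracale et al. (2021) proved weak convergence in $C(\mathbb R^I)$ for a common width and Lipschitz $\phi$, and Hanin (2023) obtained functional convergence with no condition on relative growth. Later works give rates (Basteri & Trevisan, 2024; Favaro et al., 2025; Wiederhold et al., 2026) and large and moderate deviations (Macci et al., 2026a,b).

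These results describe one architecture at a time. In the construction used by Bracale et al. (2021), however, each layer has infinitely many units, and the next layer reads only the first few. Thus (1) defines all architectures on one probability space, with the weight sharing of slimmable networks (Yu et al., 2019). The distinction between joint and sequential growth can then be raised again: *does one realization of the weights feel the relative speed at which its layers are widened?*

In this paper we answer the question at the scale of the law of the iterated logarithm. We split the limiting kernel as $\sigma_b^2+\Delta_1+\dots+\Delta_D$, where $\Delta_k$ has reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. Suppose that, among the architectures considered with widths at most $N$, the last $k$ widths run through about $(\log N)^{\nu_k}$ dyadic scales. Theorem 1 shows that the normalized networks cluster, almost surely, on

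$$
\mathcal K_\nu=\Big\{h_1+\dots+h_D:\ h_k\in\mathcal H_k,\ \ \sum_{j\le k}\|h_j\|_{\mathcal H_j}^2\le\nu_k\ \text{ for every }k\Big\}.\tag{2}
$$

This set depends on the relative growth of the layers through $\nu$. Theorem 1 needs every width to be much larger than $\log\log N$. Theorem 2 finds the cluster set when the last hidden layer has width of exactly that order.

For $D=1$ the network is a normalized sum of iid functions, and Theorem 1 is the classical law of Strassen (1964) and Kuelbs (1976). For sums with several indices the cluster set is still a Hilbert ball (Wichura, 1973; Li & Wu, 1989). A deep network is not such a sum, because widening one layer changes every unit above it. We know of no earlier description of its cluster set under unequal growth.

The constraints in (2) come from the generalized random energy model (GREM) of Derrida (1985), analysed rigorously by Capocaccia et al. (1987). Our Lemma 4 adapts the perceptron GREM of Bolthausen & Kistler (2012) to irregular trees, and Lemma 3 adapts an interpolation argument of Chatterjee (2005). What we add is the identification of this structure in the widths of a network, and its transfer to function space down to the sharp scale.

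Section 2 introduces the kernels and the families of widths. Section 3 outlines the argument and states the standard tools. Section 4 contains the results, with some proofs given in the supplementary material (SM). Section 5 discusses what remains open.

## 2 Setting

The weights $\omega^{(l)}_{i,j}\sim N(0,\sigma_\omega^2)$ and biases $b_i^{(l)}\sim N(0,\sigma_b^2)$, for $i,j,l\ge1$, are independent, with $\sigma_\omega>0$ and $\sigma_b\ge0$. The activation $\phi$ is Lipschitz with constant $L_\phi$. We write $z=(x,\mathbf n)$ and abbreviate $f_i=f_i^{(D+1)}$.

Let $\mathcal F_l$ be generated by the parameters of layers $1,\dots,l$. Given $\mathcal F_{l-1}$, the fields $f_i^{(l)}$, $i\ge1$, are iid centered Gaussian fields in $z$. Their conditional covariance is denoted by $\hat\Sigma^{(l)}(z,z')$.

The space $C(\mathbb R^I)$ carries a metric for locally uniform convergence. For $X\subset\mathbb R^I$ put $\|h\|_X=\sup_X|h|$, and let $\operatorname{dist}_X$ be the associated distance to a set. Constants $C$ may change from line to line and never depend on the widths.

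**Definition 1** (level kernels). Let $\Psi(s,s',r)=\mathbb E[\phi(U)\phi(V)]$, where $(U,V)$ is centered Gaussian with variances $s,s'$ and covariance $r$. For $\rho\in[0,1]^D$ set

$$
\begin{aligned}
\Sigma^{(1)}_\rho(x,y)&=\sigma_b^2+\sigma_\omega^2\langle x,y\rangle,\\
\Sigma^{(l+1)}_\rho(x,y)&=\sigma_b^2+\sigma_\omega^2\,\rho_l\,\Psi\big(s_l(x),s_l(y),\Sigma^{(l)}_\rho(x,y)\big),
\end{aligned}\tag{3}
$$

where $s_l(x)=\Sigma^{(l)}_{(1,\dots,1)}(x,x)$. For $0\le k\le D$, let $Q_k$ be $\Sigma_\rho^{(D+1)}$ at $\rho=(0,\dots,0,1,\dots,1)$ with $k$ ones. For $k\ge1$ put $\Delta_k=Q_k-Q_{k-1}$.

**Remark.** We have $Q_0=\sigma_b^2$, and $Q_D$ is the usual infinite-width kernel. If $\rho_l=0$, then $\Sigma_\rho^{(D+1)}$ does not depend on $\rho_1,\dots,\rho_{l-1}$. This is why a tree rooted at the output will appear.

By SM A, each $\Delta_k$ is the covariance of a continuous centered Gaussian process $\xi_k$. Take $b\sim N(0,\sigma_b^2)$ and $\xi_1,\dots,\xi_D$ independent. Then $G=b+\xi_1+\dots+\xi_D$ is the infinite-width limit.

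For $t\in\mathbb Z^D$, let $\pi_kt$ consist of the last $k$ coordinates of $t$. Let $t\wedge t'$ be the largest $k\ge0$ with $\pi_kt=\pi_kt'$. Given $0=\nu_0\le\nu_1\le\dots\le\nu_D$, we call nonempty finite sets $S_\lambda\subset\mathbb Z^D$ *thin* if, for every $k$ and as $\lambda\to\infty$,

$$|\pi_kS_\lambda|\le e^{\nu_k\lambda+o(\lambda)}.$$

We call them *spread* if, for every $k$,

$$\max_\tau|\{t\in S_\lambda:\pi_kt=\tau\}|\le|S_\lambda|\,e^{-\nu_k\lambda+o(\lambda)}.$$

The two properties together give $|\pi_kS_\lambda|=e^{\nu_k\lambda+o(\lambda)}$. We consider only widths with $\bar n=\max_ln_l\ge3$, and put $\Lambda(\mathbf n)=\log\log\bar n$.

**Definition 2** (regular family). An infinite set $\mathcal A\subset\mathbb N^D$ is *regular with profile* $\nu$, where $\nu_D>0$, if:

- **(A1)** $\min_ln_l/\Lambda(\mathbf n)\to\infty$ as $\bar n\to\infty$ in $\mathcal A$;
- **(A2)** the sets $T_\lambda=\{(\lfloor\log_2n_l\rfloor)_{l\le D}:\mathbf n\in\mathcal A,\ \Lambda(\mathbf n)\le\lambda\}$ are thin and spread.

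**Remark.** The following families are regular (SM A).

- *Common width:* $n_1=\dots=n_D$, with $\nu_k=1$.
- *Unequal speeds:* $n_l=\lceil\exp((\log N)^{\alpha_l})\rceil$ for $N\ge3$, where $\alpha_l>0$ and $\max_l\alpha_l=1$. Here $\nu_k=\max_{l>D-k}\alpha_l$. The choice $\alpha_1>\dots>\alpha_D$ is a pathwise form of sequential growth.
- *Free widths:* all $\mathbf n$ with $\min_ln_l\ge\Lambda(\mathbf n)^2$, with $\nu_k=k$.

**Definition 3** (entropy set). Let $c>0$ and let $\psi$ be Lipschitz. Let $a$ be a Gaussian variable, possibly constant, independent of $(b,\xi_1,\dots,\xi_D)$. For a probability density $Z=Z(a,b,\xi_1,\dots,\xi_D)$ put $Z_k=\mathbb E[Z\mid a,b,\xi_1,\dots,\xi_k]$. Call $Z$ *admissible* if $Z_0=1$ and $\mathbb E[Z_k\log Z_k]\le\nu_k/c$ for all $k$. Then $\mathcal M=\mathcal M_{\nu,c}(a,\psi)$ is the closure in $C(\mathbb R^I)$ of

$$\big\{x\mapsto\mathbb E[Z\,a\,\psi(G(x))]:\ Z\text{ admissible}\big\}.$$

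**Remark.** By SM A, $\mathcal M$ is compact and its elements share a Lipschitz constant.

## 3 Plan sketch

We use the following mode of convergence.

**Definition 4** (clustering). Functions $(g_{\mathbf n})_{\mathbf n\in\mathcal A}$ *cluster on* a compact set $\mathcal K\subset C(\mathbb R^I)$ if their distance to $\mathcal K$ tends to zero as $\bar n\to\infty$, and every element of $\mathcal K$ is the limit of $g_{\mathbf n}$ along some sequence with $\bar n\to\infty$.

Both theorems follow from one statement about averages over a growing number of units. Fix a regular family $\mathcal A$, a number $\delta\in(0,1)$, and $c,a,\psi$ as in Definition 3. Let $a_1,a_2,\dots$ be iid copies of $a$, independent of $\mathcal F_{D+1}$. For $\lambda\in\mathbb N$ put $m=\lceil c\lambda\rceil$ and

$$
\mathcal A_\lambda=\{\mathbf n\in\mathcal A:\delta\lambda<\Lambda(\mathbf n)\le\lambda\},\qquad
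A^{\mathbf n}(x)=\frac1m\sum_{j\le m}a_j\,\psi\big(f_j(x,\mathbf n)\big).\tag{4}
$$

We show that $\{A^{\mathbf n}:\mathbf n\in\mathcal A_\lambda\}$ converges to $\mathcal M$, in four steps.

**Step A)** Show that the conditional covariance of two architectures is close to (3), except with probability exponentially small in the least width. We use Bernstein's inequality (Vershynin, 2018, Section 2.8). If iid variables satisfy $\mathbb Ee^{|V|/B}\le2$, an average of $w$ of them deviates from its mean by more than $\epsilon$ with probability at most $2e^{-w/C(B,\epsilon)}$.

**Step B)** Reduce to finitely many inputs and a geometric grid of widths. We use the following form of chaining.

**Proposition 1** (chaining). *Let $V$ be a continuous centered Gaussian process on a subset of $[0,1]^q$, with $\mathbb EV_u^2\le B$ and $\mathbb E(V_u-V_v)^2\le B\|u-v\|_\infty^{2\alpha}$, where $\alpha>0$. Let $H$ be the least number $\ge1$ such that $|V_u|\le H$ and $|V_u-V_v|\le H\|u-v\|_\infty^{\alpha/2}$ for all $u,v$. Then $\mathbb Ee^{H^2/C}\le2$ for some $C=C(B,q,\alpha)$.*

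Indeed, by the tail form of Dudley's bound (Vershynin, 2018, Section 8.1), the largest increment over distances at most $2^{-p}$ has sub-Gaussian norm $O(\sqrt{p+1}\,2^{-p\alpha})$. These norms are summable against the weights $2^{p\alpha/2}$.

For independent variables with $\mathbb Ee^{H_j^2/C}\le2$, Markov's inequality gives

$$\mathbb P\Big(\sum_{j\le k}H_j^2>C(k+u)\Big)\le e^{-u}.\tag{5}$$

**Step C)** Replace the network by a Gaussian field on a tree. The tools are concentration and interpolation (Talagrand, 2011, Section 1.3).

**Proposition 2** (Gaussian tools). *i) If $F$ is $K$-Lipschitz and $\zeta$ is a standard Gaussian vector, then $\mathbb P(|F(\zeta)-\mathbb EF(\zeta)|>u)\le2e^{-u^2/(4K^2)}$.*

*ii) If $U,V$ are centered Gaussian vectors and $F$ is smooth with bounded first and second derivatives, then*

$$|\mathbb EF(U)-\mathbb EF(V)|\le\frac12\sup_u\sum_{i,i'}|\mathbb EU_iU_{i'}-\mathbb EV_iV_{i'}|\,|\partial_i\partial_{i'}F(u)|.$$

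**Step D)** Solve the tree model. We use the following facts about the relative entropy $\mathrm{KL}$ (Dembo & Zeitouni, 1998, Section 6.2).

**Proposition 3** (entropy). *i) Let $\hat\mu_m$ be the empirical measure of $m$ iid samples from a law $\mu$ on a Polish space. The sublevel sets of $\mathrm{KL}(\cdot\,|\,\mu)$ are weakly compact. For every weakly closed set $F$,*

$$\limsup_m\,m^{-1}\log\mathbb P(\hat\mu_m\in F)\le-\inf_F\mathrm{KL}(\cdot\,|\,\mu).$$

*ii) For a probability density $Z$ and a random variable $V$, we have $\mathbb E[ZV]\le\mathbb E[Z\log Z]+\log\mathbb Ee^V$ whenever the right side is finite.*

## 4 Large-width almost sure limits

### 4.1 Limit of the averages over units

**Lemma 1** (covariance across architectures). *For $R,\epsilon>0$ there is $C$ with the following property. Let $z=(x,\mathbf n)$ and $z'=(y,\mathbf n')$, with $x,y\in[-R,R]^I$ and all widths at least $w$. Put $\rho_l=\sqrt{\min(n_l,n_l')/\max(n_l,n_l')}$. Then, for $l\le D+1$,*

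$$\mathbb P\big(|\hat\Sigma^{(l)}(z,z')-\Sigma^{(l)}_\rho(x,y)|>\epsilon\big)\le Ce^{-w/C}.$$

*Proof.* For $l=1$ the two kernels coincide. With $n=\min(n_l,n_l')$, equation (1) gives

$$\hat\Sigma^{(l+1)}(z,z')=\sigma_b^2+\sigma_\omega^2\rho_l\,\frac1n\sum_{j\le n}\phi(f_j^{(l)}(z))\,\phi(f_j^{(l)}(z')).$$

Given $\mathcal F_{l-1}$, the summands are iid with mean $\Psi(\hat\Sigma^{(l)}(z,z),\hat\Sigma^{(l)}(z',z'),\hat\Sigma^{(l)}(z,z'))$.

Apply the induction hypothesis to these three arguments, with a small tolerance. The function $\Psi$ is uniformly continuous on bounded sets of covariance matrices. Hence, outside an $\mathcal F_{l-1}$-event of probability $Ce^{-w/C}$, the mean is within $\epsilon/(2\sigma_\omega^2)$ of the value of $\Psi$ in (3).

Outside that event the conditional variances are also bounded. Since $\phi$ grows at most linearly, Bernstein's inequality applies conditionally and completes the induction. ∎

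Lemma 1 is Step A. For Step B, a *cell of size* $\eta\in(0,1]$ is a set

$$\mathcal C=J\times\prod_{l\le D}\big([n_l^0,(1+\eta)n_l^0]\cap\mathbb N\big),$$

where $J\subset[-R,R]^I$ is a closed cube of side at most $\eta$ and the $n_l^0$ are positive integers.

**Lemma 2** (oscillation). *For each $R$ there is $C$ with the following property. Let $\mathcal C$ be a cell of size $\eta$ with all $n^0_l\ge w$, and let $k\ge1$ and $u>0$. With probability at least $1-2De^{-\eta w}-e^{-u}$, for all $z,z'\in\mathcal C$,*

$$\sum_{j\le k}f_j(z)^2\le C(k+u),\qquad\sum_{j\le k}\big(f_j(z)-f_j(z')\big)^2\le C(k+u)\,\eta^{2^{-D}}.$$

The proof is in SM B. It measures each width by a random clock that advances by the squared size of each added unit. This avoids any logarithmic loss in (A1).

The next lemma is Step C, and it is proved in SM C.

**Lemma 3** (comparison). *Let $S$ and $X$ be finite sets with $\log|S|\le Bm$, and fix numbers $a_j$ with $\sum_{j\le m}a_j^2\le Bm$. Let $g:\mathbb R^X\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_X$. For a centered Gaussian vector $U=(U^t(x))_{t\in S,x\in X}$ with variances at most $B$, and iid copies $U_j$ of it, put*

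$$M(U)=\max_{t\in S}g\Big(\frac1m\sum_{j\le m}a_j\psi(U_j^t)\Big).$$

*There is $C=C(B,|X|,\psi)$ such that:*

*i) $\mathbb P(|M(U)-\mathbb EM(U)|>u)\le2e^{-mu^2/C}$;*

*ii) if $V$ is another such vector, with covariances within $\epsilon$ of those of $U$, then $|\mathbb EM(U)-\mathbb EM(V)|\le C\sqrt\epsilon$.*

For Step D, take mutually independent copies $b_j$ of $b$ and $\xi^\tau_{k,j}$ of $\xi_k$, for $j\ge1$ and $\tau\in\mathbb Z^k$. They are independent of the network and of the $a_j$. The *tree model* is

$$G_j^t=b_j+\sum_{k=1}^D\xi_{k,j}^{\pi_kt},\qquad Y^t=\frac1m\sum_{j\le m}a_j\psi(G_j^t),\qquad t\in\mathbb Z^D.$$

It satisfies $\mathbb E[G_j^t(x)G_j^{t'}(y)]=Q_{t\wedge t'}(x,y)$. For a fixed finite $X\subset\mathbb R^I$ and any finite $S$, (5) gives

$$\mathbb P\Big(\max_{t\in S,\,x\in X}\sum_{j\le m}\psi(G_j^t(x))^2>C(m+u)\Big)\le|S|\,|X|\,e^{-u}.\tag{6}$$

**Lemma 4** (tree model). *Fix a finite $X\subset\mathbb R^I$ and let $\lambda\to\infty$.*

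*i) If $S_\lambda$ is thin, then $\max_{t\in S_\lambda}\operatorname{dist}_X(Y^t,\mathcal M)\to0$ in probability.*

*ii) If $S_\lambda$ is spread and $h\in\mathcal M$, then $\min_{t\in S_\lambda}\|Y^t-h\|_X\to0$ in probability.*

The proof is in SM D. We now combine the four steps.

**Lemma 5** (limit of the averages). *Let $d_R$ be the Hausdorff distance for the supremum norm on $[-R,R]^I$. For all $R,\epsilon>0$,*

$$\sum_{\lambda}\mathbb P\Big(d_R\big(\{A^{\mathbf n}:\mathbf n\in\mathcal A_\lambda\},\mathcal M\big)>\epsilon\Big)<\infty.$$

*Proof.* Call a sequence of events *negligible* if their probabilities are summable in $\lambda$. By (5), $\sum_{j\le m}a_j^2\le Cm$ outside negligible events. By (A1), the least width $w_\lambda$ occurring in $\mathcal A_\lambda$ satisfies $w_\lambda/\lambda\to\infty$.

*Discretization.* Fix $q\in\mathbb N$ and put $\eta=2^{1/q}-1$. Give $\mathbf n$ the label $(\lfloor q\log_2n_l\rfloor)_l$, and let $S_\lambda$ be the set of labels of $\mathcal A_\lambda$. Then $|S_\lambda|=O(e^{D\lambda})$.

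Represent $t\in S_\lambda$ by the widths $n_l(t)=\lceil2^{t_l/q}\rceil$. This architecture has label $t$, and its widths are at least $w_\lambda/2$. Every $\mathbf n$ with label $t$ satisfies $n_l(t)\le n_l\le(1+\eta)n_l(t)$. Cover $[-R,R]^I$ by finitely many subcubes of side at most $\eta$, and let $X$ be the set of their centers.

Apply Lemma 2, with $k=2m$ and $u=(D+1)\lambda$, to the resulting $O(e^{D\lambda})$ cells. Outside negligible events,

$$\sup_{x\in[-R,R]^I}\ \max_{\mathbf n\in\mathcal A_\lambda}\ \sum_{j\le2m}f_j(x,\mathbf n)^2\le Cm.\tag{7}$$

Outside the same events, the Cauchy–Schwarz inequality shows that $A^{\mathbf n}(x)$ oscillates by at most $C\eta^{2^{-D-1}}$ on each cell. These constants do not depend on $q$ or $\delta$.

Choose $q$ so large that this oscillation, and that of every $h\in\mathcal M$ on each subcube, is at most $\epsilon$. It remains to compare $\{A^{\mathbf n(t)}:t\in S_\lambda\}$ with $\mathcal M$ on $X$.

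*Separation of scales.* The map $t\mapsto(\lfloor t_l/q\rfloor)_l$ sends $S_\lambda$ into $T_\lambda$. It acts on each coordinate separately and is at most $q$-to-one on each. Its image contains $T_\lambda\setminus T_{\delta\lambda}$, which has $(1-o(1))|T_\lambda|$ points because $\nu_D>0$. Hence $S_\lambda$ is eventually nonempty, thin and spread.

Split $S_\lambda$ into its $p^D$ residue classes modulo an integer $p$. Each nonempty class is thin, and the largest class is spread.

Take $t,t'$ in one class and let $\rho$ be the vector of Lemma 1 for $\mathbf n(t)$ and $\mathbf n(t')$. Then $\rho_l=1$ if $t_l=t_l'$, and $\rho_l\le2^{-(p-1)/(2q)}$ otherwise.

Fix $\epsilon'>0$. By continuity of (3) in $\rho$ and the remark after Definition 1, we can choose $p$ so that $\Sigma_\rho^{(D+1)}$ is always within $\epsilon'$ of $Q_{t\wedge t'}$ on $X\times X$. Apply Lemma 1 to the $O(e^{2D\lambda})$ pairs. Outside negligible events in $\mathcal F_D$, the conditional covariances of $f_j(x,\mathbf n(t))$ within each class are then within $2\epsilon'$ of those of $G_j^t(x)$.

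*Transfer.* Fix a nonempty class $S$. Let $g$ be $\operatorname{dist}_X(\cdot,\mathcal M)$. If $S$ is the largest class, we also allow $g=-\|\cdot-h\|_X$, with $h$ in a fixed finite $\epsilon$-net of $\mathcal M$. With $\mathbf a=(a_1,\dots,a_m)$, put

$$M=\max_{t\in S}g(A^{\mathbf n(t)}),\qquad M'=\max_{t\in S}g(Y^t),\qquad e(\mathbf a)=\mathbb E[M'\mid\mathbf a].$$

Apply Lemma 3 conditionally on $\mathcal F_D$ and $\mathbf a$. Its constant does not depend on $p$. Hence, if $\epsilon'$ was chosen small enough, $|M-e(\mathbf a)|\le\epsilon$ outside negligible events. The lemma also gives $M'-e(\mathbf a)\to0$ in probability.

By Cauchy–Schwarz and (6), the function $e$ is $C/\sqrt m$-Lipschitz. Since $\mathbf a$ is Gaussian, Proposition 2 shows that any fixed deviation of $e(\mathbf a)$ from $\mathbb EM'$ is negligible. Lemma 4 gives $M'\to0$ in probability, and therefore $\mathbb EM'\to0$.

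It follows that $|M|\le3\epsilon$ outside negligible events. There are boundedly many choices of $S$ and $g$. Thus, outside negligible events, the Hausdorff distance on $X$ is at most $4\epsilon$, and $d_R\le6\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

### 4.2 Limit along a regular family of widths

**Theorem 1** (almost sure functional limit). *Let $\phi$ be Lipschitz and let $\mathcal A$ be regular with profile $\nu$. Almost surely, the functions*

$$\frac{f_1(\cdot,\mathbf n)}{\sqrt{2\log\log\bar n}},\qquad\mathbf n\in\mathcal A,$$

*cluster on the compact set $\mathcal K_\nu$ of (2).*

*Proof.* Take $a=1$, $\psi(s)=s$ and $c=1$. We first show that $\mathcal M=\sqrt2\,\mathcal K_\nu$.

Let $h=\sum_kh_k$ be as in (2), and let $Z$ be the Cameron–Martin density that shifts each $\xi_k$ by $\sqrt2h_k$. Then $Z_0=1$, $\mathbb E[Z_k\log Z_k]=\sum_{j\le k}\|h_j\|^2_{\mathcal H_j}$ and $\mathbb E[ZG]=\sqrt2h$. So $\sqrt2h\in\mathcal M$.

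Conversely, let $Z$ be admissible and put $h_k=\mathbb E[Z\xi_k]/\sqrt2$. As $Z_0=1$, we have $\mathbb E[ZG]=\sqrt2\sum_kh_k$. Let $u_1,\dots,u_k$ be finite linear combinations of point evaluations. Proposition 3 ii), applied to $Z_k$ and $V=\sqrt2\sum_{j\le k}u_j(\xi_j)$, gives

$$\sum_{j\le k}\big(2u_j(h_j)-\operatorname{Var}u_j(\xi_j)\big)\le\nu_k.$$

The supremum of the $j$-th term over $u_j$ is $\|h_j\|_{\mathcal H_j}^2$, understood as $+\infty$ if $h_j\notin\mathcal H_j$. Hence $\sum_kh_k\in\mathcal K_\nu$. Finally, $\mathcal K_\nu$ is closed, by weak compactness of balls in the $\mathcal H_k$. This proves $\mathcal M=\sqrt2\,\mathcal K_\nu$.

The $f_j$ are conditionally iid centered Gaussian fields. So, for each $\lambda$, the field $A^{\mathbf n}(x)$ has the same law as $f_1(x,\mathbf n)/\sqrt\lambda$, jointly in $(x,\mathbf n)$. By Lemma 5 and the Borel–Cantelli lemma, almost surely

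$$d_R\big(\{f_1(\cdot,\mathbf n)/\sqrt{2\lambda}:\mathbf n\in\mathcal A_\lambda\},\mathcal K_\nu\big)\to0$$

for all integer $R$ and rational $\delta$.

On $\mathcal A_\lambda$, replacing $\lambda$ by $\Lambda(\mathbf n)$ multiplies the function by a factor in $[1,\delta^{-1/2}]$. All but finitely many $\mathbf n\in\mathcal A$ belong to $\mathcal A_{\lceil\Lambda(\mathbf n)\rceil}$. Letting $\delta\uparrow1$ and $R\uparrow\infty$ proves the theorem. ∎

For a common width only the last constraint in (2) matters, and $\mathcal K_\nu$ is the unit ball of the RKHS of $Q_D-\sigma_b^2$. Under unequal growth the other constraints can bind. This is visible at a single input, because the maximum of $h_k(x)$ over $\|h_k\|_{\mathcal H_k}\le u$ is $u\sqrt{\Delta_k(x,x)}$.

**Corollary 1** (iterated-logarithm constant). *Under the assumptions of Theorem 1, almost surely for every $x$,*

$$\limsup_{\mathbf n\in\mathcal A,\ \bar n\to\infty}\frac{f_1(x,\mathbf n)}{\sqrt{2\log\log\bar n}}=\max\Big\{\sum_{k=1}^Du_k\sqrt{\Delta_k(x,x)}:\ \sum_{j\le k}u_j^2\le\nu_k\ \text{ for all }k\Big\}.\tag{8}$$

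**Remark.** Take two hidden ReLU layers with $\sigma_b=0$ and $\sigma_\omega^2=2$, growing at unequal speeds $(\alpha_1,\alpha_2)=(1,\alpha)$. With $s=2\|x\|^2$ we have $\Delta_1(x,x)=s/\pi$, $\Delta_2(x,x)=s(1-1/\pi)$ and $\nu=(\alpha,1)$. The constant (8) equals

$$
\begin{cases}\sqrt s,&\alpha\ge1/\pi,\\[2pt]
\sqrt s\,\Big(\sqrt{\alpha/\pi}+\sqrt{(1-\alpha)(1-1/\pi)}\Big),&\alpha<1/\pi.\end{cases}
$$

The limit in distribution is $N(0,s)$ for every $\alpha$. For $x\ne0$, the almost sure constant drops strictly once $\alpha<1/\pi$.

We next let the depth grow, after the widths. Suppose that $\phi$ is not affine and that $s_1(x)=s_2(x)=s>0$, so that $s_l(x)=s$ for all $l$. Let

$$\kappa(r)=\big(\sigma_b^2+\sigma_\omega^2\Psi(s,s,rs)\big)/s$$

be the correlation map, and let $r_*$ be its smallest fixed point in $[0,1]$. The cases $\kappa'(1)<1$, $\kappa'(1)=1$ and $\kappa'(1)>1$ are the ordered phase, the edge of chaos and the chaotic phase of Poole et al. (2016).

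**Corollary 2** (dependence on depth). *Let $\gamma_D$ be the constant (8) for free widths. As $D\to\infty$:*

*i) if $\kappa'(1)<1$, then $\gamma_D$ has a finite limit;*

*ii) if $\kappa'(1)=1$ and $\kappa''(1)<\infty$, then $\gamma_D\sim\sqrt{2s/\kappa''(1)}\,\log D$;*

*iii) if $\kappa'(1)>1$, then $r_*<1$ and $\gamma_D=\sqrt{s(1-r_*)D}+O(1)$;*

*iv) for ReLU with $\sigma_b=0$ and $\sigma_\omega^2=2$, $\gamma_D$ has a finite limit, although $\kappa'(1)=1$.*

The proof is in SM E. For a sum of iid variables with $D$ indices the constant is proportional to $\sqrt D$. Among the cases above, only the chaotic phase has that order.

### 4.3 Limit with a last hidden layer of critical width

A hidden layer of bounded width generally makes the limit in distribution non-Gaussian (Agrawal et al., 2020). For a single realization the effect of a narrow layer persists up to widths of order $\log\log\bar n$. We append such a layer to a regular family.

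**Theorem 2** (critical width). *Let $\phi$ be Lipschitz and let $\mathcal A\subset\mathbb N^D$ be regular with profile $\nu$. Let $n_{D+1}=n_{D+1}(\mathbf n)$ satisfy $n_{D+1}/\log\log\bar n\to c\in(0,\infty)$. Almost surely, the functions*

$$\frac{f_1^{(D+2)}\big(\cdot,(\mathbf n,n_{D+1})\big)}{\sqrt{2\log\log\bar n}},\qquad\mathbf n\in\mathcal A,$$

*cluster on $\sqrt{c/2}\ \mathcal M_{\nu,c}(a,\phi)$, where $a\sim N(0,\sigma_\omega^2)$.*

*Proof.* In (4) take $\psi=\phi$ and $a_j=\omega_{1,j}^{(D+2)}$, and let $\delta\ge3/4$. Up to a vanishing bias term, the function in the statement is

$$\frac m{\sqrt{2\Lambda(\mathbf n)\,n_{D+1}}}\cdot\frac1m\sum_{j\le n_{D+1}}a_j\phi(f_j(\cdot,\mathbf n)).$$

For large $\lambda$ and $\mathbf n\in\mathcal A_\lambda$, the first factor is within $C(1-\delta)$ of $\sqrt{c/2}$, and $|n_{D+1}-m|\le2(1-\delta)m$. By the strong law of large numbers, the sum of $a_j^2$ over $|j-m|\le2(1-\delta)m$ is eventually at most $C(1-\delta)m$.

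By (7) and Cauchy–Schwarz, the second factor is then eventually within $C\sqrt{1-\delta}$ of $A^{\mathbf n}$ on $[-R,R]^I$, uniformly over $\mathcal A_\lambda$. Apply Lemma 5 and the Borel–Cantelli lemma, and let $\delta\uparrow1$ and $R\uparrow\infty$ as in Theorem 1. ∎

**Corollary 3** (sharpness of (A1)). *For no $c\in(0,\infty)$ can (A1) be replaced in Theorem 1 by $\liminf\,\min_ln_l/\log\log\bar n\ge c$.*

*Proof.* Take $\phi=\operatorname{erf}$, $\sigma_b=0$, $\sigma_\omega^2=3/2$ and $\|x\|^2=1/3$. If $U\sim N(0,1/2)$, then $\operatorname{erf}(U)$ is uniform on $[-1,1]$. Hence $s_l(x)=1/2$ for all $l$.

The two-layer family $(n,\lceil c\log\log n\rceil)$ satisfies (A2) with $\nu=(0,1)$. For two hidden layers $\Delta_1(x,x)=0$ and $\Delta_2(x,x)=1/2$, so (8) would give $1/\sqrt2$.

The true value is given by Theorem 2 with $D=1$ and $\nu_1=1$. Put $\theta=2/\sqrt c$ and $\chi(u)=\log(\sinh u/u)$. The variable $V=\theta a\,\phi(G(x))-\chi(\theta a)$ satisfies $\mathbb Ee^V=1$. For admissible $Z$, Proposition 3 ii) and $Z_0=1$ give

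$$\theta\,\mathbb E[Za\,\phi(G(x))]\le1/c+\mathbb E\chi(\theta a).$$

Since $\chi(u)<u^2/6$ for $u\ne0$, the right side is a constant strictly below $2/c$. The limit superior is therefore strictly below $\sqrt{c/2}\cdot2/(c\theta)=1/\sqrt2$. ∎

## 5 Discussion

We treated the widths as indices of one random field. Two architectures whose widths are far apart in one layer share, asymptotically, only the randomness contributed by the layers above it. The architectures therefore form a tree rooted at the output, and their extreme values are those of a GREM. The weak limit sees only the sum of the kernels $\Delta_k$. The cluster set sees each of them, through the number of scales explored by the corresponding layers.

The results are asymptotic on a very slow scale, and we give no rate of clustering. Theorem 2 covers a critical width only in the last hidden layer. The cluster set for a critical inner layer remains open. So does the case of non-Gaussian weights, since our proofs use conditional Gaussianity throughout.

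## SM A: kernels, limit sets and examples

**Kernels.** By induction and Cauchy–Schwarz, $\Sigma_\rho^{(l)}(x,y)^2\le s_l(x)s_l(y)$. So (3) is well defined.

As in Daniely et al. (2016), expand $\phi(\sqrt{s_l(x)}\,\cdot)$ in orthonormal Hermite polynomials. Mehler's formula gives

$$\Psi(s_l(x),s_l(y),r)=\sum_{q\ge0}e_q(x)e_q(y)\,r^q.\tag{9}$$

Here $e_q(x)$ is the $q$-th coefficient divided by $s_l(x)^{q/2}$. If $s_l(x)=0$, take $e_0(x)=\phi(0)$ and $e_q(x)=0$ for $q\ge1$.

Write $\preceq$ for the positive semidefinite order on kernels. By the Schur product theorem, $0\preceq K\preceq K'$ implies $0\preceq K^q\preceq K'^q$ for pointwise powers. Induction on $l$ then shows that $0\preceq\Sigma^{(l)}_\rho\preceq\Sigma^{(l)}_{\rho'}$ whenever $\rho\le\rho'$ coordinatewise. In particular $0\preceq\Delta_k\preceq Q_D$.

For $\rho=(1,\dots,1)$, each step of (3) multiplies the variance of an increment by at most $\sigma_\omega^2L_\phi^2$. Hence $G$ and each $\xi_k$ have increment variance at most $C\|x-y\|^2$. By Kolmogorov's criterion they have continuous versions.

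**The set $\mathcal M$.** Apply Proposition 3 ii) to $V=\theta|a|\,|G(x)-G(y)|/\|x-y\|$. For a small fixed $\theta>0$, $\mathbb Ee^V$ is bounded uniformly in $x\ne y$. Hence the functions in Definition 3 share a Lipschitz constant. The choice $V=\theta|a\psi(G(0))|$ bounds them at the origin. The Arzelà–Ascoli theorem shows that $\mathcal M$ is compact.

**Examples.** Condition (A1) is immediate in all three cases.

For unequal speeds, which include the common width, put $u=\log N\le e^\lambda$. The $l$-th coordinate $\lfloor\log_2n_l\rfloor=u^{\alpha_l}/\log2+O(1)$ is nondecreasing in $N$, and eventually has jumps of size at most one. Therefore $|\pi_kT_\lambda|\asymp e^{\nu_k\lambda}$.

Fixing the last $k$ coordinates confines $u^{\nu_k}$ to an interval of bounded length. It thus confines $u$ to an interval of length $O(e^{(1-\nu_k)\lambda})$, which produces $O(e^{(1-\nu_k)\lambda})$ points of $T_\lambda$. This proves (A2).

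For free widths, $\mathcal A$ contains $[\sqrt N,N]^D\cap\mathbb N^D$ for large $N$, so $|T_\lambda|\asymp e^{D\lambda}$. Each coordinate takes $O(e^\lambda)$ values, and (A2) follows with $\nu_k=k$.

## SM B: proof of Lemma 2

Put $\beta_l=2^{1-l}$. By induction on $l\le D+1$ we construct an event $E_l\in\mathcal F_{l-1}$ with $\mathbb P(E_l^c)\le2(l-1)e^{-\eta w}$. On $E_l$ we also construct an $\mathcal F_{l-1}$-measurable map $\theta_l:\mathcal C\to[0,\eta]^{I+l-1}$. This map is a continuous injective function of $(x,n_1,\dots,n_{l-1})$, and on $E_l$

$$
\begin{aligned}
\mathbb E[f_j^{(l)}(z)^2\mid\mathcal F_{l-1}]&\le C,\\
\mathbb E[(f_j^{(l)}(z)-f_j^{(l)}(z'))^2\mid\mathcal F_{l-1}]&\le C\|\theta_l(z)-\theta_l(z')\|_\infty^{2\beta_l}.
\end{aligned}\tag{10}
$$

For $l=1$, let $E_1$ be the sure event and let $\theta_1$ translate $J$ into $[0,\eta]^I$.

Assume (10) at level $l$. On $E_l$, apply Proposition 1 conditionally on $\mathcal F_{l-1}$ to each $f_j^{(l)}$, viewed as a process on $\theta_l(\mathcal C)$. We obtain conditionally iid variables $H_j\ge1$ with $\mathbb E[e^{H_j^2/C_l}\mid\mathcal F_{l-1}]\le2$ and

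$$|f_j^{(l)}(z)|\le H_j,\qquad|f_j^{(l)}(z)-f_j^{(l)}(z')|\le H_j\|\theta_l(z)-\theta_l(z')\|_\infty^{\beta_l/2}.\tag{11}$$

Write $r=n_l^0$. Let $E_{l+1}$ be the part of $E_l$ on which

$$\sum_{j\le2r}H_j^2\le3C_lr,\qquad\sum_{r<j\le(1+\eta)r}H_j^2\le2C_l\eta r.$$

By (5), $\mathbb P(E_l\setminus E_{l+1})\le2e^{-\eta w}$. On $E_{l+1}$ define the clock

$$\vartheta(n)=\frac1{2C_lr}\sum_{r<j\le n}H_j^2\in[0,\eta],\qquad r\le n\le(1+\eta)r.$$

It is strictly increasing. Put $\theta_{l+1}(z)=(\theta_l(z),\vartheta(n_l))$.

The first bound in (10) at level $l+1$ follows from $|\phi(f_j^{(l)}(z))|\le CH_j$. For the second, suppose that $n=n_l\le n'=n_l'$. Write $\phi_j=\phi(f_j^{(l)}(z))$ and $\phi'_j=\phi(f_j^{(l)}(z'))$. The conditional variance of the increment is

$$\sigma_\omega^2\sum_{j\le n}\Big(\frac{\phi_j}{\sqrt n}-\frac{\phi_j'}{\sqrt{n'}}\Big)^2+\frac{\sigma_\omega^2}{n'}\sum_{n<j\le n'}\phi_j'^2.$$

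Since $(n^{-1/2}-n'^{-1/2})^2\le(n'-n)/r^2$, this is at most

$$\frac Cr\Big[\sum_{j\le n}(\phi_j-\phi_j')^2+\frac{n'-n}r\sum_{j\le n}\phi_j'^2+\sum_{n<j\le n'}\phi_j'^2\Big].$$

On $E_{l+1}$, (11) bounds this by

$$C\Big[\|\theta_l(z)-\theta_l(z')\|_\infty^{\beta_l}+\frac{n'-n}r+\vartheta(n')-\vartheta(n)\Big].$$

Because $H_j\ge1$, the middle term is at most $2C_l(\vartheta(n')-\vartheta(n))$. All coordinates lie in $[0,1]$, and $2\beta_{l+1}=\beta_l\le1$. So (10) holds at level $l+1$.

Finally, Proposition 1 gives (11) at level $D+1$, where $\beta_{D+1}=2^{-D}$. Applying (5) to $H_1,\dots,H_k$ at that level proves the lemma. ∎

## SM C: proof of Lemma 3

i) Write $U_j=\Gamma\zeta_j$, with independent standard Gaussian vectors $\zeta_j$. The rows of $\Gamma$ have norm at most $\sqrt B$. Replacing $\zeta=(\zeta_j)_j$ by $\zeta'$ changes $M(U)$ by at most

$$\frac Cm\sum_j|a_j|\,\|\zeta_j-\zeta_j'\|\le\frac C{\sqrt m}\|\zeta-\zeta'\|.$$

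Proposition 2 i) gives the claim.

ii) Mollify $g$ and $\psi$ at scale $\sqrt\epsilon$. This changes $M(U)$ and $M(V)$ by at most $C\sqrt\epsilon$. The mollified functions have first derivatives bounded by $C$ and second derivatives bounded by $C/\sqrt\epsilon$. Put

$$F_t(u)=g\Big(\frac1m\sum_ja_j\psi(u_j^t)\Big),\qquad F=\frac1\beta\log\sum_{t\in S}e^{\beta F_t},\qquad\beta=\frac m{\sqrt\epsilon}.$$

Then $0\le F-\max_tF_t\le B\sqrt\epsilon$.

Let $p_t=e^{\beta(F_t-F)}$, so that $\sum_tp_t=1$. Let $\partial$ and $\partial'$ denote derivatives in $u_j^t(x)$ and $u_j^{t'}(y)$, with the same $j$. Then

$$\partial\partial'F=\mathbf 1_{t=t'}\,p_t\,\partial\partial'F_t+\beta\,(\mathbf 1_{t=t'}p_t-p_tp_{t'})\,\partial F_t\,\partial'F_{t'}.$$

The factors satisfy

$$|\partial F_t|\le\frac{C|a_j|}m,\qquad|\partial\partial'F_t|\le\frac C{\sqrt\epsilon}\Big(\frac{|a_j|}m+\frac{a_j^2}{m^2}\Big).$$

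The sum of $|\partial\partial'F|$ over $j,t,t',x,y$ is therefore at most $C/\sqrt\epsilon+C\beta/m\le C/\sqrt\epsilon$. Covariances between different values of $j$ vanish in both models. Proposition 2 ii) now bounds the difference of the expectations of $F$ by $C\sqrt\epsilon$. ∎

## SM D: proof of Lemma 4

i) For $0\le k\le D$, let $\mu_k$ be the law of $(a,b,\xi_1,\dots,\xi_k)$ on $\mathbb R^2\times C(\mathbb R^I)^k$. Let $\hat\mu_k^t$ be the empirical measure of the samples

$$\big(a_j,b_j,\xi_{1,j}^{\pi_1t},\dots,\xi_{k,j}^{\pi_kt}\big),\qquad j\le m.\tag{12}$$

It depends on $t$ only through $\pi_kt$. Let $\Gamma_k$ be the compact set of laws $\mu$ with $\mathrm{KL}(\mu\,|\,\mu_k)\le\nu_k/c$.

Fix a metric for weak convergence. On the closed set of laws at distance at least $\epsilon$ from $\Gamma_k$, the infimum of the entropy is strictly larger than $\nu_k/c$, since sublevel sets are compact. By Proposition 3, $\hat\mu_k^t$ lies in this set with probability at most $e^{-(\nu_k+\theta)\lambda}$, for some $\theta>0$ and all large $\lambda$.

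Thinness, a union bound over $\pi_kS_\lambda$ and the Borel–Cantelli lemma give

$$\max_{t\in S_\lambda}\operatorname{dist}(\hat\mu_k^t,\Gamma_k)\to0\quad\text{almost surely, for every }k.$$

By (6), the averages $m^{-1}\sum_j\psi(G_j^t(x))^2$ are almost surely bounded, uniformly in $\lambda$, $t\in S_\lambda$ and $x\in X$. By the strong law, so are the averages $m^{-1}\sum_ja_j^4$.

Fix an outcome with these properties and any sequence $t_\lambda\in S_\lambda$. Every subsequence has a further subsequence along which $\hat\mu_D^{t_\lambda}$ converges weakly. The limit has its $k$-th marginal in $\Gamma_k$ for every $k$, so it equals $Z\mu_D$ with $Z$ admissible.

By Hölder's inequality, the integrals of $|a\psi(G(x))|^{4/3}$ under $\hat\mu_D^{t_\lambda}$ are bounded. Uniform integrability gives $Y^{t_\lambda}(x)\to\mathbb E[Za\psi(G(x))]$ for $x\in X$, along the subsequence. This proves i).

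ii) By approximation, we may assume that $h=\mathbb E[Za\psi(G)]$ with $Z$ admissible. Mixing $Z$ with the constant density $1$, with small weight on the latter, we may also assume that for some $\theta>0$

$$c\,\mathbb E[Z_k\log Z_k]<\nu_k-\theta\qquad\text{whenever }\nu_k>0.$$

If $\nu_k=0$, then $Z_k=1$.

Let $W_k^t$ be the product of the values of $Z_k$ at the $m$ samples (12). Let $E^t$ be the event that $\|Y^t-h\|_X\le\epsilon$ and that $W_k^t\le e^{(\nu_k-\theta)\lambda}$ for every $k$ with $\nu_k>0$. Put

$$W=\frac1{|S_\lambda|}\sum_{t\in S_\lambda}W_D^t\,\mathbf 1_{E^t}.$$

Under the probability with density $W_D^t$, the samples (12) with $k=D$ are iid with law $Z\mu_D$. The law of large numbers, applied to $a\psi(G(x))$ and $\log Z_k$, gives $\mathbb EW\to1$.

Suppose that $t\wedge t'=k$. Given the samples (12), which $t$ and $t'$ share, $W_D^t$ and $W_D^{t'}$ are independent with common mean $W_k^t$. If $\nu_k=0$, the expectation of their product is $1$. If $\nu_k>0$, then

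$$\mathbb E\big[W_D^tW_D^{t'}\mathbf 1_{E^t}\big]\le\mathbb E\Big[(W_k^t)^2\,\mathbf 1\{W_k^t\le e^{(\nu_k-\theta)\lambda}\}\Big]\le e^{(\nu_k-\theta)\lambda}.$$

Since $S_\lambda$ is spread, the proportion of pairs with $t\wedge t'=k$ is at most $e^{-\nu_k\lambda+o(\lambda)}$. Hence $\mathbb EW^2\le1+o(1)$, and

$$\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\to1.$$

On $\{W>0\}$ some $E^t$ occurs, which proves ii). ∎

## SM E: proof of Corollary 2

By (9), $\kappa$ is a power series with nonnegative coefficients and $\kappa(1)=1$. It is strictly convex on $[0,1]$ because $\phi$ is not affine.

Put $r_0=\sigma_b^2/s$ and $r_k=\kappa(r_{k-1})$. Since $r_0\le\kappa(0)\le r_*$ and $\kappa(0)<1$, we have $r_k<1$ and $r_k\uparrow r_*$. Since $\kappa'(r_*)\le1$, the increments $d_k=r_k-r_{k-1}$ are nonincreasing.

By (3), $Q_k(x,x)=sr_k$ for $k<D$, and $Q_D(x,x)=s$. Put

$$A_D=\sum_{k=1}^{D-1}\sqrt{d_k},\qquad B_D=\sqrt{D(1-r_{D-1})}.$$

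We claim that

$$\max(A_D,B_D)\le\gamma_D/\sqrt s\le A_D+B_D.\tag{13}$$

For the lower bounds, take $u=(1,\dots,1)$ and $u=(0,\dots,0,\sqrt D)$ in (8). For the upper bound, any feasible $u$ satisfies $u_D\le\sqrt D$ and $u_1+\dots+u_k\le k$. Summation by parts then gives $\sum_{k<D}u_k\sqrt{d_k}\le A_D$.

It remains to insert the asymptotics of $r_k$. These are known (see Hayou et al., 2019), and we recall their short derivation.

If $\kappa'(1)\ne1$, then $\kappa'(r_*)<1$ and $r_k\to r_*$ geometrically, so $A_D$ converges. If $\kappa'(1)<1$, then $r_*=1$ and $B_D\to0$. If $\kappa'(1)>1$, then $r_*<1$ and $B_D=\sqrt{D(1-r_*)}+o(1)$. With (13), this proves i) and iii).

In case ii), $\kappa(r)-r\sim\frac12\kappa''(1)(1-r)^2$ as $r\uparrow1$. So the increments of $1/(1-r_k)$ tend to $\kappa''(1)/2$. This gives $1-r_k\sim2/(\kappa''(1)k)$ and $d_k\sim2/(\kappa''(1)k^2)$. Hence $B_D$ is bounded and $A_D\sim\sqrt{2/\kappa''(1)}\log D$.

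In case iv),

$$\kappa(r)-r=\frac{\sqrt{1-r^2}-r\arccos r}\pi\sim\frac{2\sqrt2}{3\pi}(1-r)^{3/2}.$$

So the increments of $(1-r_k)^{-1/2}$ tend to a positive constant. This gives $1-r_k\asymp k^{-2}$ and $d_k\asymp k^{-3}$. Hence $A_D$ converges and $B_D\to0$, and (13) completes the proof. ∎
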